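# Over-Relaxation Accelerates the Greedy Kaczmarz Method for Solving Highly Coherent Consistent Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard convergence bounds for relaxed greedy Kaczmarz methods are best at the relaxation parameter $\lambda=1$, although experiments often favor $\lambda>1$. This paper proves that a constant $\lambda>1$ can accelerate the single-row greedy method by an unbounded factor when the rows are nearly parallel, with no change to the selection rule. For small nondegenerate perturbations of a rank-one matrix without zero rows, we determine the optimal parameter to first order. If $\mu$ is the usual condition measure of the greedy method, this parameter is $2-(4+o(1))\mu$, and it improves the worst-case asymptotic convergence factor from $1-\Theta(\mu^2)$ to $1-(4+o(1))\mu$. On the same matrices, the relaxed greedy block method with a suitable $\lambda$ halves the error in $O(1/\mu)$ iterations for every threshold. For a tall random model whose rows have a common component of squared length $\rho$, the choice $\lambda=2/(2-\rho)$ attains the asymptotically smallest worst-case step count of any single-row method. Examples show that random and cyclic selection do not share this acceleration, and that some assumption on the rows is necessary.

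## Keywords

Consistent Linear Systems, Greedy Kaczmarz Method, Over-Relaxation, Optimal Relaxation Parameter, Coherence

## 1. Introduction

Consider a consistent linear system

$$Ax=b,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has no zero row. The Kaczmarz method [2] solves (1) by projecting onto one equation at a time. Agmon [3] and Motzkin and Schoenberg [4] selected the most distant constraint and allowed the projection to be relaxed. Strohmer and Vershynin [5] selected rows at random, and Niu and Zheng [6] selected a greedy block of rows. Liao, Yin and Huang [1] added a parameter $\lambda\in(0,2)$ and obtained the relaxed greedy block Kaczmarz method (RGBK). With the equations scaled so that the rows $a_i$ have unit length, it reads

$$x_{k+1}=x_k+\lambda A_{J_k}^\dagger(b_{J_k}-A_{J_k}x_k),\tag{2}$$

where, for a threshold $\eta\in(0,1]$,

$$J_k=\{i:|b_i-\langle a_i,x_k\rangle|^2\ge\eta M_k^2\},\qquad M_k=\max_i|b_i-\langle a_i,x_k\rangle|.\tag{3}$$

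Greedy methods are analyzed in [7] [8] [9]. Their standard estimate is

$$\|x_{k+1}-x^*\|^2\le\bigl(1-\lambda(2-\lambda)\mu^2\bigr)\|x_k-x^*\|^2,\qquad \mu=\min_{v\in H,\ \|v\|=1}\ \max_i|\langle a_i,v\rangle|,\tag{4}$$

where $H$ is the row space of $A$. The estimate in [1] also depends on $\lambda$ through $\lambda(2-\lambda)$. These bounds recommend $\lambda=1$, but the best parameters found numerically in [1] are mostly larger. De Loera, Haddock and Needell [10] point out the same gap between theory and experiment.

Over-relaxation is understood in several neighboring settings. It can give finite termination for inequalities whose solution set has an interior [4] [11]. It gives a square-root acceleration for consistently ordered SOR, by Young's theorem [12], and for alternation between two subspaces [13]. Under independent random selection, a parameter in $(0,2)$ can at most roughly double the speed of the mean iterate in slow directions; see [14]. Larger gains are available by changing the iteration, for instance through momentum [15] or, on coherent systems, through the two-row projections of Needell and Ward [16].

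In this paper, we show that tuning $\lambda$ alone gives the greedy method an acceleration of Young's type on highly coherent systems. After an over-relaxed step, a row nearly parallel to the selected one has a larger residual of the opposite sign. The greedy rule picks up this increase, and the increases accumulate. We prove the following results.

- Theorem 1 bounds the error in terms of a local version of $\mu$. Theorem 2 is a lower bound for all row orders. For coherent systems they match up to an absolute constant over a range of $\lambda$.
- Theorem 3 determines the convergence rate of the single-row method as a function of $\lambda$ for nearly rank-one matrices. The rate jumps by a factor of two at the optimal parameter.
- Theorem 4 gives an asymptotically optimal parameter in closed form for a tall random model.

The sharp results concern $\eta=1$. They do not explain the modest gains observed in [1] on zero-mean Gaussian matrices, whose rows are incoherent. Section 2 presents the algorithm and the proofs, Section 3 gives examples, and Section 4 concludes.

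We close this section with some notation. Norms are Euclidean, $x^*=A^\dagger b$, $x_0\in H$ and $e_k=x_k-x^*$. We write

$$\beta=\lambda-1,\qquad\delta=2-\lambda,\qquad t_k=M_k/\|e_k\|,$$

so that $1-\beta^2=\lambda\delta$. A prime marks a quantity after one step. For $0\le\varepsilon\le1$, let

$$\mathcal N_i=\{j:|\langle a_i,a_j\rangle|\ge1-\varepsilon\},\qquad \mu_\varepsilon=\min_i\ \min_{v\in H,\ \|v\|=1}\ \max_{j\in\mathcal N_i}|\langle a_j,v\rangle|.$$

The system is called *$\varepsilon$-coherent* if $|\langle a_i,a_j\rangle|\ge1-\varepsilon$ for all $i,j$. In that case $\mu_\varepsilon=\mu$.

## 2. The Over-Relaxed Greedy Kaczmarz Algorithm

**Algorithm 1** summarizes RGBK and its single-row form, which we call GK.

> **Algorithm 1.** The relaxed greedy Kaczmarz methods RGBK and GK.
>
> Input: $A$, $b$, $x_0\in H$, $\lambda\in(0,2)$ and, for RGBK, $\eta\in(0,1]$.
>
> Output: an approximate solution $x_k$ of (1).
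>
> For $k=0,1,\dots$:
> 1. For RGBK, define $J_k$ by (3). For GK, let $J_k$ consist of any one index attaining $M_k$.
> 2. Compute $x_{k+1}$ by (2).

If $\lambda\ne1$ and no two rows are parallel, GK coincides with RGBK at $\eta=1$ for almost every $x_0$. Indeed, the maps $I-\lambda a_ia_i^T$ are invertible, so a tie confines $e_0$ to one of countably many hyperplanes.

Let $P_k=A_{J_k}^\dagger A_{J_k}$. This is an orthogonal projector, and

$$e_{k+1}=e_k-\lambda P_ke_k,\qquad\|e_{k+1}\|^2=\|e_k\|^2-\lambda\delta\|P_ke_k\|^2.\tag{5}$$

The estimate (4) uses only $\|P_ke_k\|\ge M_k\ge\mu\|e_k\|$. The next lemma relates two consecutive maximal residuals.

**Lemma 1.** *Let $1\le\lambda<2$ and $0<\nu\le\mu_\varepsilon$. Each step of Algorithm 1 satisfies*

$$M'\ge(\beta-2\varepsilon)M+(2-\varepsilon)\nu\sqrt{\|e\|^2-M^2}-\lambda\sqrt{2\varepsilon}\,W,\tag{6}$$

*where $W^2=\|Pe\|^2-M^2$. For GK, $W=0$.*

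*Proof.* Let $i$ be an index in the block that attains $M$. Change the signs of rows so that $\langle a_i,e\rangle=M$ and $c_j=\langle a_i,a_j\rangle\ge1-\varepsilon$ for $j\in\mathcal N_i$. Write

$$e=Ma_i+f,\qquad Pe=Ma_i+w.$$

Then $f,w\perp a_i$, $\|f\|^2=\|e\|^2-M^2$ and $\|w\|=W$.

For $j\in\mathcal N_i$, put $s_j=\langle a_j,f\rangle$. Maximality gives $c_jM+s_j\le M$, so $s_j\le\varepsilon M$. Moreover,

$$\langle a_j,e'\rangle=-\beta c_jM+s_j-\lambda\langle a_j,w\rangle,\qquad|\langle a_j,w\rangle|\le\sqrt{2\varepsilon}\,W.\tag{7}$$

Let $D=-\min_{j\in\mathcal N_i}s_j$. If $D\le\varepsilon M$, then $\nu\|f\|\le\varepsilon M$. The right side of (6) is then at most $\beta M=|\langle a_i,e'\rangle|$.

If $D>\varepsilon M$, put $\tau=(D-\varepsilon M)/(2-\varepsilon)$. For $j\in\mathcal N_i$,

$$-(\varepsilon M+\tau)=-D+(1-\varepsilon)\tau\le\langle a_j,f+\tau a_i\rangle\le\varepsilon M+\tau.$$

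Thus $\nu\|f\|\le\nu\|f+\tau a_i\|\le\varepsilon M+\tau$, which gives $D\ge(2-\varepsilon)\nu\|f\|-\varepsilon M$. Applying (7) to an index with $s_j=-D$ proves (6). □

**Theorem 1.** *Let $1\le\lambda<2$ and $0<\nu\le\mu_\varepsilon$. Put $\Delta=\delta+\nu+2\varepsilon$ for GK, and $\Delta=\delta+\nu+5\sqrt\varepsilon$ for RGBK with any $\eta\in(0,1]$. Then*

$$\|e_k\|^2\le\exp\left(-\frac{\lambda\delta\nu^2}{4\Delta^2}\,k\right)\|e_0\|^2\qquad\text{for all }k\ge2/\nu.\tag{8}$$

*Proof.* We may assume $e_k\ne0$. Let $s_j=\|P_je_j\|/\|e_j\|\ge t_j$. Divide (6) by $\|e_j\|$, and use $\|e_{j+1}\|\le\|e_j\|$ and $\sqrt{1-t^2}\ge1-t$. This gives

$$t_{j+1}-t_j\ge\nu-\Delta s_j.$$

Since $0\le t_j\le1$, summation yields $\Delta\sum_{j<k}s_j\ge k\nu-1\ge k\nu/2$. By the Cauchy–Schwarz inequality, $\sum_{j<k}s_j^2\ge k\nu^2/(4\Delta^2)$. Now (5) implies (8). □

The following lower bound holds for every matrix and every order of the rows. As in the classical perceptron bound, the proof compares an inner product with a norm.

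**Theorem 2.** *Let $0<\lambda<2$ and $\|e_0\|=1$. If (2) is applied with any sequence of single rows, then*

$$k\ge\frac{\delta}{\lambda M_0^2}\cdot\frac{1-\|e_k\|}{1+\|e_k\|}.\tag{9}$$

*Proof.* Let $r_j=\langle a_{i_j},e_j\rangle$ be the residual used at step $j$. By (5), $\lambda\delta\sum_{j<k}r_j^2=1-\|e_k\|^2$. Therefore

$$1-\|e_k\|\le\langle e_0,e_0-e_k\rangle\le\lambda M_0\sum_{j<k}|r_j|\le M_0\sqrt{k\lambda(1-\|e_k\|^2)/\delta}.$$

Squaring gives (9). □

**Corollary 1.** *Let (1) be $\varepsilon$-coherent.*

*(a) If $\mu+2\varepsilon\le\delta\le1$, then GK halves the error from every start within $\lceil24\delta/(\lambda\mu^2)\rceil$ steps. There is a start from which every row order with the same $\lambda$ needs at least $\delta/(3\lambda\mu^2)$ steps.*

*(b) If $\mu+5\sqrt\varepsilon\le\delta\le1$, the same upper bound holds for RGBK with every $\eta\in(0,1]$.*

*Proof.* Apply Theorem 1 with $\nu=\mu$. Then $\Delta\le2\delta$, the stated count exceeds $2/\mu$, and $e^{-3/2}<1/4$. For the lower bound, apply Theorem 2 to a start with $M_0=\mu$. □

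Thus $\lambda=2-\mu-2\varepsilon$, when it is at least one, reduces the halving time of GK from order $\mu^{-2}$ to $O(\mu^{-1}+\varepsilon\mu^{-2})$. This is a square-root acceleration when $\varepsilon=O(\mu)$. Part (b) counts iterations only, and the blocks may be large when $\eta<1$.

We now determine the optimal parameter. Define the worst-case asymptotic rate of GK by

$$R(\lambda)=1-\sup\ \limsup_{k\to\infty}\|e_k\|^{1/k},$$

where the supremum is over all starts and all ways of breaking ties. Put

$$Y(\lambda)=\begin{cases}\dfrac\lambda4\left(\delta-\sqrt{\delta^2-16\mu^2}\right),&\delta\ge4\mu,\\[2mm]\dfrac{\lambda\delta}2,&\delta<4\mu.\end{cases}$$

**Theorem 3.** *Let $n\ge2$ and, before row scaling, let $A=uw^T+\sigma B$ with $u,w,B$ fixed. Assume that $u$ has no zero entry, $w\ne0$, and $By\notin\operatorname{span}\{u\}$ for every nonzero $y\perp w$. As $\sigma\downarrow0$, we have $\mu=\Theta(\sigma)$ and the following hold.*

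*(a) For each fixed $\gamma>0$, $R(\lambda)=(1+o(1))Y(\lambda)$ uniformly over $3/2\le\lambda<2$ with $|\delta-4\mu|\ge\gamma\mu$.*

*(b) $R(\lambda)=O(\mu^2)$ uniformly over $0<\lambda\le3/2$.*

When $m\ge n$, the condition on $B$ holds for almost every $B$.

*Proof.* All constants below are independent of $\sigma$ and $\lambda$. Auxiliary constants are fixed first, and $\sigma$ is then taken small.

*Step 1: coordinates.* After a rotation and row scaling,

$$a_i=(1,\sigma g_i)+O(\sigma^2),$$

where the fixed vectors $g_i\in\mathbb R^{n-1}$ lie in no affine hyperplane. Hence $\langle a_i,a_j\rangle\ge1-\varepsilon$ with $\varepsilon=O(\sigma^2)$, and

$$F(y)=\tfrac12\max_{i,j}\langle g_i-g_j,y\rangle$$

is a norm. Let $\omega>0$ be its minimum on the unit sphere, attained at $y_*$. Write $y_\perp$ for the component of $y$ orthogonal to $y_*$. There is $\kappa>0$ such that

$$F(y)\ge\omega\langle y_*,y\rangle+\kappa\|y_\perp\|.\tag{10}$$

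To see this, consider the pairs $(i,j)$ attaining $F(y_*)$. Every nonzero $f\perp y_*$ has $\langle g_i-g_j,f\rangle>0$ for one of them. Otherwise $F(y_*+sf)\le\omega$ for small $s>0$, although $\|y_*+sf\|>1$. Compactness now gives (10).

For $e=(z,y)$, the residuals are $z+\sigma\langle g_i,y\rangle+O(\sigma^2\|e\|)$. So $M=|z|+O(\sigma\|e\|)$, and the largest and smallest residuals differ by $2\sigma F(y)+O(\sigma^2\|e\|)$. Following the residual at the opposite extreme from the selected one gives

$$M'\ge\beta M+2\sigma F(y)-O(\sigma^2\|e\|).\tag{11}$$

Let $c_0$ be the midpoint of the range of $\langle g_i,y_*\rangle$, and put $v=(-\sigma c_0,y_*)$. Then

$$\bar\mu:=\max_i|\langle a_i,v\rangle|=\sigma\omega+O(\sigma^2).$$

Conversely, a unit vector with $M=O(\sigma)$ has $z=O(\sigma)$, and hence $M\ge\sigma\omega-O(\sigma^2)$. Thus $H=\mathbb R^n$ and $\mu=\sigma\omega+O(\sigma^2)$.

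*Step 2: the lower bound on $R$ in (a).* For $t\in[0,1]$, put $c=\sqrt{1-t^2}$ and $q=\sqrt{1-\lambda\delta t^2}$. By (5) and (6), $t_{k+1}\ge\Phi(t_k)$, where

$$\Phi(t)=\frac{(\beta-2\varepsilon)t+(2-\varepsilon)\mu c}{q}.$$

We have $q^2-\beta^2=\lambda\delta c^2$ and $q+\beta\ge q^2+\beta=\lambda(1-\delta t^2)$. Therefore $\Phi(t)>t$ whenever

$$\frac{\delta tc}{1-\delta t^2}+\frac{2\varepsilon t}{c}<(2-\varepsilon)\mu.\tag{12}$$

If $\delta>4\mu$, let $t_Y<1/\sqrt2$ be the smaller solution of $\delta t\sqrt{1-t^2}=2\mu$. Otherwise let $t_Y=1$. In both cases $Y=\lambda\delta t_Y^2/2=O(\mu)$.

Fix $\alpha\in(0,1)$ and put $t_*=(1-\alpha)t_Y$. On $[0,t_*]$ we have $\delta tc\le(2-c_1)\mu$, with $c_1>0$ depending only on $\alpha$ and $\gamma$. For $\delta>4\mu$, this holds because $tc$ increases on $[0,t_Y]$ and

$$\frac{t_*^2(1-t_*^2)}{t_Y^2(1-t_Y^2)}\le(1-\alpha)^2\bigl(2-(1-\alpha)^2\bigr)<1.$$

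For $\delta\le(4-\gamma)\mu$, it follows from $tc\le1/2$. On the same interval, $\delta t^2=O(\mu)$ and $\varepsilon t/c=O(\mu^2)$. So (12) holds throughout $[0,t_*]$. By compactness, $\Phi(t)-t$ has a positive minimum there, and every trajectory eventually reaches $t_k\ge t_*$.

To see that it stays there, define $\psi$ by $\sin\psi=\beta t/q$ and $\cos\psi=c/q$. This angle increases with $t$, and

$$\Phi=(1-2\varepsilon/\beta)\sin\psi+(2-\varepsilon)\mu\cos\psi$$

is concave in $\psi\in[0,\pi/2]$. Hence, for $t\ge t_*$,

$$\Phi(t)\ge\min\{\Phi(t_*),\,1-2\varepsilon/\beta\}\ge t_*.$$

Consequently $R(\lambda)\ge1-\sqrt{1-\lambda\delta t_*^2}\ge(1-\alpha)^2Y(\lambda)$.

*Step 3: the upper bound on $R$ in (a).* By (5), $\|e'\|\ge\beta\|e\|$, so $R(\lambda)\le\delta$. This settles the case $\delta<4\mu$.

Suppose $\delta\ge(4+\gamma)\mu$. We construct an invariant cone of slow trajectories. Put $s=t_Y/\sqrt{1-t_Y^2}$. Then

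$$\frac s{1+s^2}=\frac{2\mu}\delta,\qquad Y=\frac{2\lambda\mu^2(1+s^2)}\delta,$$

and $s\le s_\gamma$ for a constant $s_\gamma<1$. Fix $0<\alpha<1-s_\gamma$ and put $h=(s+\alpha)^2$. The function $s/(1+s^2)$ is strictly increasing on $[0,1]$, and $\bar\mu/\mu\to1$. So there is a constant $0<\xi<\alpha^2/4$ such that

$$\delta\sqrt{h-2\xi}\ge2(1+h)\bar\mu,\qquad\sqrt\xi\le\frac\kappa{16\omega}.\tag{13}$$

Define $p=\langle v,e\rangle$ and $N=\|e\|^2-p^2-(M-\bar\mu p)^2$. By Step 1,

$$p=\langle y_*,y\rangle+O(\sigma\|e\|),\qquad N=\|y_\perp\|^2+O(\sigma\|e\|^2).\tag{14}$$

The cone

$$\Omega=\{e:\ p>0,\ \ \|e\|^2\le(1+h)p^2,\ \ N\le\xi p^2\}$$

contains $v$ in its interior. For $e\in\Omega$,

$$|p'-p|\le\lambda\bar\mu M,\qquad p'^2\ge p^2-2\lambda\bar\mu pM.\tag{15}$$

One step changes $p$ and $y$ by $O(\sigma p)$, and hence changes $N$ by $O(\sigma p^2)$. It does not increase $\|e\|$. So $p'>0$, and each of the other two constraints needs checking only when it is nearly tight.

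First suppose $\|e\|^2\ge(1+h-\xi)p^2$. Then $(M-\bar\mu p)^2\ge(h-2\xi)p^2$. Since $\bar\mu\to0$, this forces $M\ge\sqrt{h-2\xi}\,p$. By (5), (13) and (15),

$$\|e'\|^2-(1+h)p'^2\le-\lambda M\bigl(\delta M-2(1+h)\bar\mu p\bigr)\le0.$$

Next suppose $N\ge\xi p^2/2$. Then $\|y_\perp\|\ge\sqrt\xi\,p/2$, and (10), (11), (14) and (15) give

$$M'-\bar\mu p'\ge\beta M+\bar\mu p+\tfrac12\sigma\kappa\sqrt\xi\,p.$$

Combine this with (5), (15) and the identity

$$(\beta M+\bar\mu p)^2=(M-\bar\mu p)^2-\lambda\delta M^2+2\lambda\bar\mu pM.$$

We obtain

$$N'\le N-\beta\sigma\kappa\sqrt\xi\,pM\le\xi p^2-4\xi\bar\mu pM\le\xi p'^2.$$

The middle inequality uses $\beta\ge1/2$, $\bar\mu\le2\sigma\omega$ and (13). Thus $\Omega$ is invariant.

Take a trajectory in $\Omega$ and put $L_k=\ln(\|e_0\|/\|e_k\|)$. By (5), $L_k\ge\frac12\lambda\delta\sum_{j<k}t_j^2$. Also $L_k=\ln(p_0/p_k)+O(1)$. So (15) and the Cauchy–Schwarz inequality give

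$$L_k\le(1+O(\sigma))\lambda\bar\mu\sqrt{1+h}\,\sqrt{\frac{2kL_k}{\lambda\delta}}+O(1).$$

It follows that

$$R(\lambda)\le\limsup_k\frac{L_k}k\le(1+o(1))\frac{2\lambda\mu^2(1+h)}\delta\le(1+3\alpha+o(1))Y(\lambda).$$

Since $\alpha$ is arbitrarily small in Steps 2 and 3, part (a) follows.

*Step 4: part (b).* Let $\theta=O(\sigma)$ bound the norm of the last $n-1$ coordinates of each row. For $\lambda\le3/2$ and small $\sigma$,

$$|z'|\le(1-\lambda/3)|z|+\lambda\theta\|y\|,\qquad\|y'\|\ge\|y\|-\lambda\theta(|z|+\theta\|y\|).$$

If $|z|\le4\theta\|y\|$, then $|z'|\le4\theta(1-\lambda/12)\|y\|$ and $\|y'\|\ge(1-5\lambda\theta^2)\|y\|$. This cone is therefore invariant when $60\theta^2\le1$, and $R(\lambda)\le5\lambda\theta^2=O(\mu^2)$. □

**Corollary 2.** *Under the conditions of Theorem 3,*

$$R(1)=\Theta(\mu^2),\qquad\sup_{0<\lambda<2}R(\lambda)=(4+o(1))\mu.$$

*Any choice $\lambda=\lambda(\sigma)$ with $R(\lambda)=(4+o(1))\mu$ satisfies $\lambda=2-(4+o(1))\mu$.*

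*Proof.* The first claim follows from (4) and part (b). Fix a small $\gamma>0$. If $\delta\ge(4+\gamma)\mu$, then $R\le(2+o(1))\mu$. For smaller $\delta$ we have $R\le\delta$. At $\delta=(4-\gamma)\mu$, part (a) gives $R=(4-\gamma+o(1))\mu$. Letting $\gamma\downarrow0$ proves the remaining claims. □

**Remark 1.** To first order, the branch $\delta\ge4\mu$ of $Y$ is Young's rate per step [12] for two rows with inner product $1-2\mu^2$. Its largest value is about $2\mu$. The greedy rule attains this curve with any fixed number of rows. Just beyond Young's parameter its rate doubles, because $t_k$ then rises almost to one and stays there.

In high dimension, $\mu$ can be much smaller than $\varepsilon$, and a different formula applies. We use two published facts.

- **The net theorem** [17]. There is an absolute constant $C$ with the following property. For a class of sets of VC dimension at most $D$, a sample of at least $CDs^{-1}\ln(2/s)$ independent points meets every set of probability at least $s$, except with probability at most $e^{-D}$.
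- **A projection bound** [18, Lemma 2.2]. Let $X$ be the squared distance from a fixed unit vector to a uniformly random $k$-dimensional subspace of $\mathbb R^D$. For $\tau<1-k/D$,
$$\Pr(X\le\tau)\le\tau^{(D-k)/2}(eD/k)^{k/2}.\tag{16}$$

**Theorem 4.** *Let $a_i=(\sqrt\rho,\sqrt{1-\rho}\,g_i)$, where $0<\rho<1$ and the $g_i$ are independent and uniform on the unit sphere of $\mathbb R^{n-1}$. Suppose that*

$$n\to\infty,\qquad m/n\to\infty,\qquad\ln m=o(\rho(1-\rho)n).$$

*Fix $\tau\in(0,1)$ and put $K=n\ln(1/\tau)/(2\ln(m/n))$. The following hold with probability tending to one.*

*(a) From every start, GK with $\lambda=2/(2-\rho)$ reaches $\|e_k\|^2\le\tau\|e_0\|^2$ within $(1+o(1))K$ steps.*

*(b) Fix a nonzero $e_0=(0,y_0)$ independently of $A$. Any method that reaches this tolerance by adding a linear combination of $k$ rows to $x_0$ has $k\ge(1-o(1))K$.*

*(c) From the start in (b), GK with $\lambda=1$ needs at least $c_\tau n/((1-\rho)\ln m)$ steps, where $c_\tau>0$.*

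*Proof.* (a) If $\omega\to0$ and $n\omega^2\to\infty$, the cap $\{g:\langle g,y\rangle\ge\omega\}$ about a unit vector $y$ has measure $\exp(-(1+o(1))n\omega^2/2)$. Caps have VC dimension $O(n)$. The net theorem therefore gives, with probability tending to one,

$$\max_i\langle g_i,y\rangle\ge\omega\|y\|\quad\text{for all }y,\qquad\omega^2=(2-o(1))\frac{\ln(m/n)}n.$$

A union bound also gives $\langle g_i,g_j\rangle\ge-\chi$ for all $i,j$, where $\chi=\sqrt{6\ln m/(n-1)}=o(1)$.

Put $\nu=\sqrt{1-\rho}\,\omega$. For $e=(z,y)$, the extreme residuals differ by at least $2\nu\|y\|$. Also $M\ge\sqrt\rho\,|z|$, so $\|y\|\ge\|e\|-M/\sqrt\rho$. Following the opposite extreme residual, as in (11), gives

$$M'\ge\bigl(\lambda\rho-\lambda(1-\rho)\chi-1\bigr)M+2\nu\|y\|.$$

Hence $t_{j+1}-t_j\ge2\nu-\Delta t_j$, where

$$\Delta=2-\lambda\rho+\lambda(1-\rho)\chi+2\nu/\sqrt\rho.$$

Summing as in Theorem 1 yields, for $2k\nu\ge1$,

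$$\ln\frac{\|e_0\|^2}{\|e_k\|^2}\ge\frac{\lambda\delta(2k\nu-1)^2}{k\Delta^2}.\tag{17}$$

For $\lambda=2/(2-\rho)$ we have $\delta=\lambda(1-\rho)$ and $2-\lambda\rho=2\lambda(1-\rho)$. The hypotheses imply $\Delta=(2+o(1))\lambda(1-\rho)$ and $K\nu\to\infty$. So for $k\ge K$ the right side of (17) is $(1-o(1))k\omega^2$. This proves (a).

(b) We use the standard counting argument of rate-distortion theory. The final error is at least the distance from $y_0$ to the span of the corresponding $g_i$. Take $k=\lfloor(1-\alpha)K\rfloor$ for fixed $\alpha\in(0,1)$. Then $k=o(n)$ and $\ln\binom mk\le(1+o(1))k\ln(m/n)$. By (16), the probability that some $k$ rows suffice is at most

$$\exp\left(-\tfrac12\alpha n\ln(1/\tau)+o(n)\right)\to0.$$

(c) With probability tending to one, $M_0^2\le3(1-\rho)(\ln m)\|e_0\|^2/n$. Apply Theorem 2. □

**Remark 2.** The count $K$ does not depend on $\rho$. In this model, one scalar parameter removes the entire leading-order cost of the common component.

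## 3. Examples

The examples in this section are analytical.

**Example 3.1.** Theorem 1 also covers several dominant singular values. Fix $d<n$ and $0<\sigma\le1/4$. Let

$$a_i=(\sqrt{1-\sigma^2}\,f_i,\ \sigma g_i),$$

where $f_i$ and $g_i$ are independent and uniform on the unit spheres of $\mathbb R^d$ and $\mathbb R^{n-d}$. Take $\varepsilon=4\sigma^2$. Below, $c_d$ and $C_d$ denote positive constants depending only on $d$.

Fix a possible row $a$ with first direction $f$, and a unit vector $v=(v_1,v_2)$. The event $\langle f_i,f\rangle\ge1-2\sigma^2$ has probability at least $c_d\sigma^{d-1}$ and implies $\langle a_i,a\rangle\ge1-\varepsilon$. On at least half of this cap, $|\langle f_i,v_1\rangle|\ge c_d\sigma\|v_1\|$. With a further constant probability, $\langle g_i,v_2\rangle$ has the same sign and modulus at least $c_d\|v_2\|/\sqrt n$. On these events, $|\langle a_i,v\rangle|\ge\nu:=c_d\sigma/\sqrt n$.

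The sets $\{x:\langle x,a\rangle\ge1-\varepsilon,\ |\langle x,v\rangle|\ge\nu\}$ have VC dimension $O(n)$. If $m\ge C_dn\sigma^{1-d}\ln(1/\sigma)$, the net theorem gives $\mu_\varepsilon\ge\nu$ with probability at least $1-e^{-n}$. GK with $\delta=\nu+2\varepsilon$ then halves the error in $O_d(n+\sqrt n/\sigma)$ steps.

In contrast, testing a random vector $(0,v_2)$ shows that $\mu^2\le2\sigma^2\ln(4m)/(n-d)$. By Theorem 2, the unrelaxed method needs at least $(n-d)/(6\sigma^2\ln(4m))$ steps from some start.

**Example 3.2.** Independent random selection does not have this acceleration. If row $i$ is drawn with a fixed probability $\pi_i$, then

$$\mathbb Ee_k=\Bigl(I-\lambda\sum_i\pi_ia_ia_i^T\Bigr)^ke_0.$$

The sum has an eigenvalue at most $\mu^2$ on $H$. For $\mu^2<1/2$, some start therefore satisfies $\mathbb E\|e_k\|\ge(1-2\mu^2)^k\|e_0\|$ for every $\lambda\in(0,2)$.

**Example 3.3.** Cyclic selection can fail with only three rows. Take unit rows with all pairwise inner products $c=1-\varepsilon$, the equicorrelated example familiar from [19]. Then $\mu^2=\Theta(\varepsilon)$, so a suitable $\lambda$ gives GK the halving time $O(1/\mu)$ by Corollary 1.

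All cyclic orders are equivalent here. Expanding the SOR determinant shows that $\zeta\ne1$ is an eigenvalue of a sweep if

$$\zeta(s-c)^3=(s-c\zeta)^3,\qquad s=1+(\zeta-1)/\lambda.$$

With $\zeta=1-\varepsilon\lambda y$ and $\vartheta=e^{2\pi i/3}$, it suffices to solve

$$\vartheta(1-\varepsilon\lambda y)^{1/3}(1-y)=1-y+(1-\varepsilon)\lambda y.$$

At $\varepsilon=0$ there is a simple nonzero root $y=(\vartheta-1)/(\vartheta-1+\lambda)$. By the implicit function theorem and compactness, it persists uniformly for $\lambda\in[0,2]$. Every relaxed sweep therefore has spectral radius $1-O(\mu^2)$.

**Example 3.4.** Some assumption on the rows is necessary. Fix $1<\lambda<2$ and $\beta<\zeta<1$. Choose $\theta\in(0,\pi/4)$ with $\cos2\theta=(\zeta^2+\beta)/(\lambda\zeta)$, and take the rows $(\cos\theta,\pm\sin\theta,0)$.

Start in their span with residuals $(1,\beta/\zeta)$. A GK step changes these to $-\zeta(\beta/\zeta,1)$. Hence $\|e_k\|=\zeta^k\|e_0\|$, and $t_k$ equals the constant $t=\sqrt{(1-\zeta^2)/(\lambda\delta)}$.

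Now add the rows $(0,t/2,\pm\sqrt{1-t^2/4})$. They are never selected, but they ensure $\mu\ge t/(2\sqrt3)$. Thus

$$1-\zeta^2\le12\lambda(2-\lambda)\mu^2,$$

while $\mu\to0$ as $\zeta\to1$. For unrestricted matrices, (4) is therefore sharp for GK up to a constant factor in the rate.

## 4. Conclusion

Constant over-relaxation accelerates the greedy Kaczmarz method on highly coherent systems. For nondegenerate nearly rank-one matrices, the optimal single-row parameter is $2-(4+o(1))\mu$, and it improves the rate from order $\mu^2$ to $(4+o(1))\mu$. For the tall random model of Theorem 4, the parameter $2/(2-\rho)$ attains the asymptotically optimal step count. The block method satisfies the accelerated iteration bound of Corollary 1 on sufficiently coherent systems, for every threshold. Its exact optimal parameter for $\eta<1$, and the effect of relaxation on incoherent matrices, are not determined here.
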